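\documentclass[aps,pra,twocolumn]{revtex4-1}
\usepackage{amssymb,amsmath,hyperref}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The cost of optimising over an approximate quantum state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An approximate quantum state, or local classical shadow, is a record of random single--qubit measurements on copies of an $N$--qubit state. Paini and Kalev proposed to take this record once and then to minimise an energy over a variational circuit classically. We determine how many copies of an unknown state the minimisation requires, for a $Q$--body observable of unit operator norm with arbitrary couplings and a circuit of constant depth and fixed wiring. For fixed $Q$ and accuracy $\eps$, the worst--case number is of order $1/\eps^2$ if $Q=1$, $(\log N)/\eps^2$ if $Q=2$ and $N/\eps^2$ if $Q\geqslant3$. The original optimiser attains these rates and no collective measurement improves on them. For states prepared in constant depth with known wiring, the rates become $1/\eps^2$, $1/\eps^2$ and $(\log N)/\eps^2$, the last being attained with a modified estimator. Finally, if the wiring of one layer may itself be chosen within a coupling graph, there are graphs and two--body observables for which no power of $\log N$ suffices. This example is built from a private information retrieval scheme.
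\end{abstract}

\maketitle

\section{Introduction}

A classical record of a quantum state can be consulted any number of times. Paini and Kalev~\cite{PK} based a variational method on this fact. They record an approximate quantum state, move the variational circuit from the state to the observable, and minimise the estimated energy without further measurements. Their error bound, like that of classical shadows~\cite{HKP}, applies to an observable chosen independently of the record. The optimiser, however, tunes order $N$ parameters after seeing the record, and it may fit the statistical noise. Overfitting of this kind has been observed numerically~\cite{SBTT}.

The scale of the error also matters. For an Ising observable, the seminorm that controls the error in~\cite{PK} is at least the sum of the absolute values of the couplings. In units of this sum, a number of copies independent of $N$ does suffice for a shallow circuit, since each term can be treated separately. But when the couplings are dense and frustrated, as in the Sherrington--Kirkpatrick model, the sum exceeds the width of the whole spectrum by a factor of order $\sqrt N$. The guarantee is then informative only after order $N$ copies. We therefore measure the error in units of the operator norm.

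Several later works bear on the problem. Basheer \emph{et al.}~\cite{BFFL} analysed shadow optimisation on a list of parameter values, at a cost logarithmic in the length of the list and quadratic in the number of terms of the observable. The generalisation bounds of Caro \emph{et al.}~\cite{Caro} are nearly linear in the number of trainable gates. For dense two--body observables, neither approach goes below order $N$. Polylogarithmic bounds are known for Lipschitz observables on special classes of states~\cite{RF}. Lower bounds are known against an analyst who switches adaptively among unrelated observables~\cite{HLHP}, a freedom that the optimiser does not have. This leaves the question of how many copies are needed to optimise a single observable. We answer it up to constant factors, for observables of fixed degree and circuits of fixed depth and wiring. The answer is in Table~\ref{tab}, whose terms we define in the rest of this section.

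\begin{table}[b]
\caption{\label{tab}The order of $\eps^2M^*$ for variational circuits of depth $d$ with fixed wiring, for $0<\eps\leqslant1/4$ and large $N$. Upper and lower bounds agree up to factors depending only on $Q$, $d$ and, in the second row, $t\geqslant1$.}
\begin{ruledtabular}
\begin{tabular}{lccc}
 & $Q=1$ & $Q=2$ & $Q\geqslant3$\\ \hline
Arbitrary states & $1$ & $\log N$ & $N$\\
Depth $t$, known wiring & $1$ & $1$ & $\log N$
\end{tabular}
\end{ruledtabular}
\end{table}

\vskip 1em

A snapshot of a state $\rho$ is obtained by measuring each qubit $k$ along an independent, uniformly random direction $\vec n_k$, with outcome $m_k=\pm1$. The estimator $R[O]$ of~\cite{PK} is linear in $O$, multiplicative over the qubits, and given on qubit $k$ by
\begin{align}
R[\openone]=1,\qquad R[\sigma_{k\alpha}]=3\,m_k\,n_{k\alpha},
\end{align}
for $\alpha=x,y,z$. Its expectation value is $\tr[O\rho]$. An approximate quantum state $\cal S$ consists of $M$ independent snapshots, and $\langle O\rangle_{\cal S}$ denotes the mean of $R[O]$ over them. We say that $O$ has degree at most $Q$ if each of its Pauli monomials acts on at most $Q$ qubits. We assume $\Vert O\Vert_\infty\leqslant1$, with no restriction on the number or the geometry of the monomials.

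A wiring of depth $d$ is a sequence of $d$ partitions of the qubits into singles and pairs. A circuit with this wiring applies one unitary gate to each part. The variational family $\cal U$ is any closed set of circuits with a given wiring that includes the $2^N$ products of bit flips. One iteration of the optimiser of~\cite{PK} has $d=1$. The true and estimated energies are
\begin{align}
E(U)=\tr[U^\dagger OU\rho],\qquad E_{\cal S}(U)=\langle U^\dagger OU\rangle_{\cal S}.
\end{align}
A procedure that knows $O$ and receives copies of the unknown $\rho$ succeeds if, with probability at least $2/3$, it returns a $U\in\cal U$ with
\begin{align}
E(U)\leqslant\min_{V\in\cal U}E(V)+\eps. \label{task}
\end{align}
When $\cal U$ consists of the products of single--qubit unitaries, this is the task of extracting the parallel ergotropy~\cite{CNSF} from an unknown state. We denote by $M^*$ the smallest number of copies for which, whatever the observable of degree at most $Q$, some procedure succeeds on every state of a given class. Arbitrary joint measurements of the copies are allowed, and classical computation is not counted.

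\section{Uniform accuracy of the snapshots}\label{upper}

Let $\Delta=\sup_U|E_{\cal S}(U)-E(U)|$, with the supremum over all circuits with the given wiring. A minimiser of $E_{\cal S}$ is within $2\Delta$ of the optimum, so it succeeds whenever $\E\Delta\leqslant\eps/6$. Throughout, $N\geqslant2$, and $C,c>0$ denote constants that depend only on the degree and on the depths involved.

\subsection{Arbitrary states}

We show in Appendix~\ref{apparb} that, for every state, every wiring of depth $d$ and every $O$ of degree at most $Q$ with $\Vert O\Vert_\infty\leqslant1$,
\begin{align}
\E\Delta\leqslant\frac{C}{\sqrt M}\times
\begin{cases}1,&Q=1,\\ \sqrt{\log N},&Q=2,\\ \sqrt N,&Q\geqslant3.\end{cases}\label{arb}
\end{align}
The unmodified optimiser of~\cite{PK} thus attains the first row of Table~\ref{tab}.

The last line of (\ref{arb}) is what a count of the parameters suggests. The middle line needs exponentially fewer snapshots, although the parameters are equally numerous and all pairs of qubits may interact. The reason is Grothendieck's inequality, which writes the couplings of a bounded two--body observable as a bounded matrix between two vectors of weights. The circuit can be absorbed into the vectors and the snapshot into the matrix. The error for all circuits is then controlled by the fluctuation of a few $N\times N$ random matrices. The same factorisation identifies bounded quadratic polynomials with one--query quantum algorithms~\cite{AAIKS}, and Lombardi, Ma and Wright~\cite{LMW} used a similar spectral relaxation, followed by matrix concentration, to control such algorithms over all oracles.

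\subsection{Shallow states}

We say that $\rho$ has depth $t$ if it is obtained from a product state by a circuit of depth $t$. The gates are unknown, may be noisy channels and may join distant qubits. The optimiser of~\cite{PK} produces such a state after $t$ iterations from a product state. We show in Appendix~\ref{appshallow} that, for these states, the logarithm in (\ref{arb}) disappears:
\begin{align}
\E\Delta\leqslant C/\sqrt M\qquad(Q\leqslant2).\label{shallow2}
\end{align}
In this case the independence of $N$ found in~\cite{PK} survives both the optimisation and the passage to the operator norm.

For higher degrees we read the same snapshots differently, using the wiring of the preparation. Join two qubits by an edge if their backward light cones in the preparation intersect. Split a Pauli monomial $P$ into factors $P_1,\ldots,P_n$ according to the connected components of its support, and define
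\begin{align}
\langle P\rangle'_{\cal S}=\prod_{i=1}^n\big[\langle P_i\rangle_{\cal S}\big],\label{rule}
\end{align}
where the square brackets denote truncation to $[-1,1]$. We extend this rule by linearity. For a state of depth $t$ and any fixed $q$, we prove in the same appendix that
\begin{align}
\E\sup_{O'}\big|\langle O'\rangle'_{\cal S}-\tr[O'\rho]\big|\leqslant C\sqrt{\frac{\log N}{M}},\label{shallow3}
\end{align}
where $O'$ ranges over all observables of degree at most $q$ with $\Vert O'\Vert_\infty\leqslant1$. For $q=2^dQ$ these include every $U^\dagger OU$. Equations (\ref{shallow2}) and (\ref{shallow3}) give the upper bounds in the second row of Table~\ref{tab}.

\section{Limits for every measurement}\label{lower}

No entry of Table~\ref{tab} can be improved. We prove this in Appendix~\ref{applower} for every family $\cal U$ as above, using pure states and observables that are diagonal in the computational basis.

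The argument for the first row hides $D$ slightly biased coins in the state. The observable is designed so that a circuit can bet on each coin independently, with the energy measuring the average loss. A nearly optimal circuit then reveals most of the biases, which takes order $D/\eps^2$ copies. The problem is to make $D$ large while keeping the operator norm bounded.

For degree two, take two registers of spins $x_{rs}$ and $y_{rs}$, with $r,s\in\F_2^h$, and set
\begin{align}
f_2(x,y)=8^{-h}\!\!\sum_{r,s,r',s'}\!(-1)^{(r+r')\cdot(s+s')}x_{rs}\,y_{r's'}.\label{f2}
\end{align}
The signs form a Hadamard matrix of order $4^h$. Hence $|f_2|\leqslant1$ whenever all the entries, real or complex, have modulus at most one. If $x_{rs}=(-1)^{u\cdot s}\phi(r)$ and $y_{rs}=(-1)^{u\cdot s}\phi'(r)$, the sums over $s$ and $s'$ give
\begin{align}
f_2(x,y)=2^{-h}\sum_r\phi(r)\,\phi'(r+u).\label{shift}
\end{align}
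The state will supply the shift $u$, and the circuit the functions $\phi$ and $\phi'$. This accommodates $D=h$ coins, a number logarithmic in $N$.

For degree three, take three registers indexed by $\F_2^h$. With $\chi_s(r)=(-1)^{r\cdot s}$ and $\hat x(s)=2^{-h}\sum_rx_r\chi_s(r)$, set
\begin{align}
f_3(x,y,z)=\sum_s\hat x(s)\,\hat y(s)\,z_s.\label{f3}
\end{align}
Parseval's identity gives $\sum_s|\hat x(s)\hat y(s)|\leqslant1$, so again $|f_3|\leqslant1$. For $x=y=\chi_i$ the value is $z_i$. The state will supply the address $i$, and the circuit the table $z$. This accommodates $D=2^h$ coins, a number linear in $N$. Both polynomials are Forrelation polynomials~\cite{AA}, up to signs and relabelling, and the encoding of an address by a character appears in~\cite{AdW}.

The observable (\ref{f3}) also forces order $(\log N)/\eps^2$ copies for states of depth one, since minimising it can require locating one polarised spin among $2^h$. The independence of $N$ in (\ref{shallow2}) therefore stops exactly at degree two. The dependence of the second row on $t$ is also unavoidable. For $N$ large enough in terms of $t$, the quantity $\eps^2M^*$ is at least of order $t$ if $Q=2$, and of order $2^{t/3}$ if $Q\geqslant3$.

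\section{Is the fixed wiring essential?}\label{wiring}

It is essential for the logarithmic rate in (\ref{arb}). The pairing of the qubits changes between the iterations of~\cite{PK}, and it is natural to let the optimiser choose it. Given a coupling graph, allow any single layer consisting of two--qubit gates on disjoint edges and single--qubit gates on the other qubits. This adds only $O(\log N)$ bits of choice per qubit, so one might expect the cost to remain a power of $\log N$.

We show in Appendix~\ref{appwiring} that, for every large $N$, there are a coupling graph and an observable of degree two, with $\Vert O\Vert_\infty\leqslant1$, such that solving (\ref{task}) on all pure states requires
\begin{align}
M\geqslant\frac1{\eps^2}\exp\!\Big(c\,\frac{(\log\log N)^2}{\log\log\log N}\Big)\label{pir}
\end{align}
copies, for $0<\eps\leqslant1/8$ and with any measurement. This exceeds every power of $\log N$. The same bound holds for estimating $E(U)$ within $\eps/2$ for all single layers with all pairings simultaneously, since such estimates would solve the problem on the graph.

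The example rests on (\ref{shift}), whose right--hand side combines information held at two random locations, $r$ and $r+u$. A user of a two--server private information retrieval scheme does the same. The choice of a partner for a qubit at location $r$ plays the role of the server's answer to the query $r$. The scheme of Dvir and Gopi~\cite{DG} handles databases superpolynomially larger than its queries and answers, and each entry of the database becomes a coin.

\section{Conclusions and outlook}

For circuits of constant depth and fixed wiring, and with errors measured in operator norm, the approximate quantum state optimiser uses the optimal number of copies on arbitrary states, up to a constant for each degree. That number is independent of $N$ only for one--body observables. For shallow states it is independent of $N$ for two--body observables as well. Our constants grow rapidly with the degree and the depths, and we have not bounded the time needed for the classical minimisation.

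\vskip 1em

Two questions remain open. We do not know whether the original rule $\langle\cdot\rangle_{\cal S}$ matches the rule (\ref{rule}) in optimising shallow states when $Q\geqslant3$. Nor do we claim that (\ref{pir}) is tight. Much shorter retrieval schemes have recently been announced~\cite{PSM}, and it would be interesting to know whether they, or a direct construction, give a larger bound.

\onecolumngrid
\section{Appendices}

\subsection{Observables as polynomials}\label{apptools}

For a wiring of depth $d$, the operator $U^\dagger\sigma_{k\alpha}U$ is supported on the backward light cone $L_k\ni k$, which does not depend on the gates. A cone has at most $2^d$ qubits and a qubit lies in at most $2^d$ cones. Each cone therefore meets at most $4^d$ cones, itself included.

For a function $Z$ of one snapshot, with values $Z^1,\ldots,Z^M$ on $\cal S$, write $\delta Z=\frac1M\sum_jZ^j-\E Z$. If $Z_1,\ldots,Z_K$ are bounded by one in absolute value, the variance bound and Hoeffding's lemma give
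\begin{align}
\E|\delta Z_1|\leqslant\frac1{\sqrt M},\qquad \E\max_{i\leqslant K}|\delta Z_i|\leqslant\sqrt{\frac{2\ln(2K)}M}.\label{max}
\end{align}

We also need a comparison between observables and polynomials, of a kind that goes back to~\cite{Lieb}; see also~\cite{BSVZ}. Partition the qubits into sites of at most $\kappa$ qubits. Each Pauli monomial is a product of monomials supported on single sites. Replace each nonidentity single--site monomial $P$ by a real variable $y_P$. An observable $O$ of degree at most $q$ then becomes a polynomial $g_O(y)$ of degree at most $q$, and
\begin{align}
|g_O(y)|\leqslant(2\cdot4^\kappa r)^q\,\Vert O\Vert_\infty\qquad\text{if }\Vert y\Vert_\infty\leqslant r\text{ and }r\geqslant1.\label{poly}
\end{align}
To see this, suppose first that $\Vert y\Vert_\infty\leqslant4^{-\kappa}$. Then $\openone+\sum_Py_PP$ is positive on each site, so $g_O(y)$ is the expectation value of $O$ in a product state. For general $y$, the polynomial $\tau\mapsto g_O(\tau y/(4^\kappa r))$ is thus bounded by $\Vert O\Vert_\infty$ on $[-1,1]$. By the extremal property of Chebyshev polynomials, it is bounded by $(2\tau)^q\Vert O\Vert_\infty$ at any $\tau\geqslant1$. Taking $\tau=4^\kappa r$ proves (\ref{poly}).

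With $\kappa=1$ and $r=3$ we obtain the second of the inequalities
\begin{align}
\Vert O\Vert_\infty\leqslant\max|R[O]|\leqslant24^q\,\Vert O\Vert_\infty,\label{equiv}
\end{align}
where the maximum is over snapshots. The first holds because $R[O]$ is unbiased in every state.

\subsection{Arbitrary states}\label{apparb}

We begin with the last line of (\ref{arb}). Conjugation by a gate fixes the identity and acts on the at most 15 nonidentity monomials of its qubits by a real matrix with entries in $[-1,1]$. Enlarge the family of circuits by allowing every such matrix. A layer $\Phi$ of these maps sends an observable $O'$ of degree at most $q$ to one of degree at most $2q$. Taking the parts of the layer as sites, we have $R[\Phi(O')]=g_{O'}(y)$, where $y_P=R[\Phi(P)]$ satisfies $|y_P|\leqslant15\cdot9$. By (\ref{poly}) and (\ref{equiv}), $\Vert\Phi(O')\Vert_\infty\leqslant4320^q\Vert O'\Vert_\infty$. After $d$ layers, the image of $O$ has degree and norm at most $C$, so its estimator is bounded by $C$.

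The error of this estimator is affine in each of the at most $225\,dN$ matrix entries. Its absolute value is therefore maximised at a point where all the entries are $\pm1$. Equation (\ref{max}) with $K=2^{225\,dN}$ gives $\E\Delta\leqslant C\sqrt{N/M}$.

\vskip 1em

Now let $Q\leqslant2$, and write
\begin{align}
O=a_0\openone+\sum_{k,\alpha}a_{k\alpha}\sigma_{k\alpha}+\sum_{k\neq l}\sum_{\alpha,\beta}{\cal A}_{k\alpha,l\beta}\,\sigma_{k\alpha}\sigma_{l\beta},
\end{align}
with $\cal A$ symmetric and zero for $k=l$. By (\ref{poly}) with single--qubit sites, the odd and even parts of $g_O$ are bounded by $C$ on the unit cube. The odd part gives $\sum|a_{k\alpha}|\leqslant C$. The even part, with polarisation, gives $|x^T{\cal A}y|\leqslant C$ for $x$ and $y$ in the cube. Expand
\begin{align}
U^\dagger\sigma_{k\alpha}U=\sum_\nu W_{k\alpha\nu}(U)\,P_{k\nu},\qquad W_{k\alpha\nu}\in[-1,1],
\end{align}
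where $P_{k\nu}$ runs over the at most $4^{2^d}$ Pauli monomials on $L_k$. The linear part of $O$ contributes at most $\sum_{k,\alpha,\nu}|a_{k\alpha}|\,|\delta R[P_{k\nu}]|$ to $\Delta$. This has expectation at most $C/\sqrt M$, which settles $Q=1$.

For the quadratic part, fix one of the boundedly many choices of $(\alpha,\beta,\nu,\nu')$ and put
\begin{align}
A_{kl}={\cal A}_{k\alpha,l\beta},\qquad X_k=R[P_{k\nu}],\qquad Y_l=R[P_{l\nu'}],\qquad Z_{kl}=\mathrm{Re}\,R[P_{k\nu}P_{l\nu'}].
\end{align}
Its contribution to $\Delta$ is at most $\sup|\sum_{k,l}A_{kl}u_kv_l\,\delta Z_{kl}|$, the supremum being over $u,v\in[-1,1]^N$. We have $Z_{kl}=X_kY_l$ whenever $L_k\cap L_l=\emptyset$. After rescaling by constants, we may keep this relation and assume that $|X_k|,|Y_l|,|Z_{kl}|\leqslant1$ and that $|u^TAv|\leqslant1$ on the cube. Grothendieck's theorem in factorisation form~\cite{Pisier} states that such a matrix can be written as
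\begin{align}
A_{kl}=p_kB_{kl}\,p'_l,\qquad p_k,p'_l\geqslant0,\qquad\sum_kp_k^2=\sum_l{p'_l}^2=1,\qquad\Vert B\Vert_\infty\leqslant2,\label{groth}
\end{align}
where $\Vert B\Vert_\infty$ is the operator norm. In particular, if a set $\cal E$ of pairs contains each index at most $\ell$ times in each position, then
\begin{align}
\sum_{(k,l)\in\cal E}|A_{kl}|\leqslant\sum_{(k,l)\in\cal E}\big(p_k^2+{p'_l}^2\big)\leqslant2\ell.\label{sparse}
\end{align}
Applied to the pairs with intersecting cones, this shows that replacing every $Z_{kl}$ by $X_kY_l$ costs at most $C/\sqrt M$ in expectation. It remains to bound
\begin{align}
\Gamma=\E\sup_{u,v\in[-1,1]^N}\Big|\sum_{k,l}A_{kl}\,u_kv_l\,\delta(X_kY_l)\Big|.\label{gamma}
\end{align}
The vectors $(p_ku_k)_k$ and $(p'_lv_l)_l$ have length at most one. Hence $\Gamma\leqslant\E\Vert\delta G\Vert_\infty$, where $G=\mathrm{diag}(X)\,B\,\mathrm{diag}(Y)$ has norm at most 2. For fixed $N\times N$ matrices $G^j$ and independent uniform signs $e_j$, the matrix Khintchine inequality~\cite{Tropp} gives
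\begin{align}
\E\Big\Vert\sum_je_jG^j\Big\Vert_\infty\leqslant\Big(2\ln(2N)\sum_j\Vert G^j\Vert_\infty^2\Big)^{1/2}.
\end{align}
Symmetrisation, which costs a factor 2, yields $\Gamma\leqslant4\sqrt{2\ln(2N)/M}$. This completes the proof of (\ref{arb}).

\subsection{Shallow states}\label{appshallow}

Both proofs use the following colouring. Consider a graph in which every vertex has fewer than $\ell$ neighbours. A ball of radius $q$ has at most $\ell^q$ vertices, so we can colour greedily with $\ell^q$ colours in such a way that distinct vertices within distance $q$ have different colours. A connected set of $q+1$ vertices then carries $q+1$ colours. Consequently, \emph{any $q$ colour classes induce a graph whose components have at most $q$ vertices}.

\vskip 1em

To prove (\ref{shallow2}), it suffices by Appendix~\ref{apparb} to show $\Gamma\leqslant C/\sqrt M$. Join $k$ and $l$ if their backward cones through the variational circuit and the preparation together intersect, so that we may take $\ell=4^{d+t}$. For pairwise nonadjacent vertices, the pairs $(X_k,Y_k)$ are mutually independent, because they are functions of separate measurements on the factors of a product state.

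Colour this graph with $q=2$, and split the sum in (\ref{gamma}) into at most $\ell^4$ parts according to the colours of $k$ and $l$. Fix one part, and consider the components induced by its colours. The pairs $(k,l)$ lying within one component contribute at most $C/\sqrt M$, by (\ref{sparse}). To treat the others, toss a fair coin for each component. Let $I$ consist of the vertices of the first colour in components showing heads, and $J$ of those of the second colour in components showing tails. Each remaining pair lies in $I\times J$ with probability $1/4$. By convexity, at the cost of a factor 4, we may restrict the sum to a fixed $I\times J$. The variables $X_k$, $k\in I$, and $Y_l$, $l\in J$, are now mutually independent.

With tildes denoting centred variables, we have $X_kY_l-\E[X_kY_l]=\tilde X_kY_l+(\E X_k)\tilde Y_l$. For the first term, condition on all the $Y_l^j$ and define the independent vectors
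\begin{align}
z_k=\sum_{j=1}^M\tilde X_k^j\,\big(B_{kl}Y_l^j\big)_{l\in J},\qquad k\in I.
\end{align}
The contribution of this term is at most $\frac1M\E\sup_{|w|\leqslant1}\sum_kp_k|z_k\cdot w|$, where $|w|$ is the Euclidean length. Since the $\tilde X_k^j$ are independent and centred, with variance at most one, for $|w|\leqslant1$ we have
\begin{align}
\sum_k\E(z_k\cdot w)^2\leqslant\sum_j\big|B\,\mathrm{diag}(Y^j)\,w\big|^2\leqslant4M,\qquad\E|z_k|^2\leqslant4M.
\end{align}
We now symmetrise over the index $k$, and use the contraction inequality $\E\sup_\tau\sum_ke_k|\tau_k|\leqslant\E\sup_\tau\sum_ke_k\tau_k$, valid for any bounded set of vectors $\tau$~\cite{LT}. Together with the Cauchy--Schwarz inequality, this gives
\begin{align}
\E\sup_{|w|\leqslant1}\sum_kp_k|z_k\cdot w|\leqslant\sup_{|w|\leqslant1}\sum_kp_k\,\E|z_k\cdot w|+2\,\E\Big|\sum_ke_kp_kz_k\Big|\leqslant2\sqrt M+4\sqrt M.
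\end{align}
The second term is bounded in the same way, with $I$ and $J$ exchanged and the constants $\E X_k$ in place of the $Y_l^j$. Thus $\Gamma\leqslant C/\sqrt M$, proving (\ref{shallow2}).

\vskip 1em

To prove (\ref{shallow3}), let $\eta$ be the maximum of $|\delta R[P]|$ over the at most $(4N)^q$ monomials of degree at most $q$. By (\ref{max}), $\E\eta\leqslant C\sqrt{(\log N)/M}$. We claim that the error of the rule (\ref{rule}) is at most $C\eta$ for every admissible $O'$. For a single monomial it is at most $q\eta$. Indeed, the true expectation value factorises over the same components, all the factors lie in $[-1,1]$, and truncation does not increase their errors.

Colour the graph that defines (\ref{rule}), with $\ell=4^t$. For a set $T$ of at most $q$ colours, let $O'_T$ be the sum of the terms of $O'$ supported on those colours. This is a normalised partial trace, so $\Vert O'_T\Vert_\infty\leqslant1$. Grouping the terms by their exact sets of colours and using inclusion--exclusion, we find
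\begin{align}
O'=\sum_{|T|\leqslant q}\ \sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,O'_{T'}.
\end{align}
The number of summands is at most $C$, so it suffices to treat one $O'_T$.

Take as sites the components induced by $T$, which have at most $q$ qubits, and let $g$ be the polynomial of $O'_T$. Both the true expectation value and the rule (\ref{rule}) are multiplicative across these sites. Their values on $O'_T$ are therefore $g(y)$ and $g(y')$, with $y_P=\tr[P\rho]$ and $y'_P=\langle P\rangle'_{\cal S}$. Both points lie in the unit cube, and $\zeta=\Vert y'-y\Vert_\infty\leqslant\min\{2,q\eta\}$. If $\zeta>0$, the polynomial $\tau\mapsto g(y+\tau(y'-y)/\zeta)$ has degree at most $q$ and, by (\ref{poly}) with $r=3$, is bounded by $C$ on $[-2,2]$. Markov's inequality for polynomials bounds its derivative there by $C$. Hence $|g(y')-g(y)|\leqslant C\eta$, as claimed.

\subsection{Lower bounds}\label{applower}

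We first state the argument about coins. It is Assouad's method, applied to states of the kind used in~\cite{ArdW}. Call a qubit auxiliary if no $U^\dagger OU$ acts on it. Suppose that there are states $\rho_{ib}$ of the other qubits, with $i=1,\ldots,D$ and $b=\pm1$, such that
\begin{align}
\tr[U^\dagger OU\rho_{ib}]=-b\,F_i(U),\qquad|F_i(U)|\leqslant1\label{odd}
\end{align}
for every allowed $U$. Suppose also that, for every $\theta\in\{\pm1\}^D$, some allowed $U$ satisfies $\theta_iF_i(U)\geqslant\sqrt3/2$ for all $i$. Finally, suppose that the auxiliary qubits suffice to form purifications $|\phi_{ib}\rangle$ of the $\rho_{ib}$ that carry orthogonal records of $(i,b)$. Then, for $\eps\leqslant1/4$, solving (\ref{task}) on all pure states requires
\begin{align}
M\geqslant\frac{D}{5408\,\eps^2}.\label{coins}
\end{align}

For the proof, put $\gamma=4\eps$ and consider the states and energies
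\begin{align}
|\psi_\theta\rangle=\sum_{i,b}\sqrt{\frac{1+\gamma b\theta_i}{2D}}\,|\phi_{ib}\rangle,\qquad E_\theta(U)=-\frac\gamma D\sum_i\theta_iF_i(U).
\end{align}
The formula for $E_\theta$ holds because the records remove the cross terms. A circuit satisfying (\ref{task}) has $\frac1D\sum_i\theta_iF_i(U)\geqslant\frac{\sqrt3}2-\frac14$. For uniformly random $\theta$, the output of a successful procedure therefore obeys
\begin{align}
\frac1D\sum_i\E\,\theta_iF_i(U)\geqslant\frac23\Big(\frac{\sqrt3}2-\frac14\Big)-\frac13>\frac1{13}.\label{corr}
\end{align}
If $\theta$ and $\theta'$ differ in one coordinate, then $\langle\psi_\theta|\psi_{\theta'}\rangle=1-(1-\sqrt{1-\gamma^2})/D\geqslant1-\gamma^2/D$. The trace distance between $M$ copies of these two states is at most $\gamma\sqrt{2M/D}$. Pairing the values of $\theta$ that differ only in coordinate $i$, we get $\E\,\theta_iF_i(U)\leqslant\gamma\sqrt{2M/D}$ for any measurement. Comparison with (\ref{corr}) proves (\ref{coins}).

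\vskip 1em

We next embed the examples in a given wiring of depth $d$. Greedily select at least $N/4^d$ qubits with pairwise disjoint cones, and call at most $cN$ of them active. Let $O=-f(\sigma_z)$, where $f$ is a multilinear polynomial in the active spins, bounded by one on the cube. Then $\Vert O\Vert_\infty\leqslant1$. For small enough $c$, the other selected qubits provide all the auxiliary qubits needed for records and purifications.

Put each active qubit $k$ in the state $(\openone+\xi_k\sigma_z)/2$, and the rest of its cone in the maximally mixed state, purified by Bell pairs. Since the cones are disjoint and $U^\dagger\sigma_{kz}U$ is traceless, the energy is
\begin{align}
-f\big((w_k\xi_k)_k\big),\qquad w_k=2^{-N}\tr[U^\dagger\sigma_{kz}U\sigma_{kz}]\in[-1,1].\label{embed}
\end{align}
The bit flips in $\cal U$ realise every choice of signs $w_k$. We specify $\rho_{ib}$ by its polarisations $\xi$, which we list register by register.

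For $Q=1$, take $D=1$, $f(x)=x$ and $x=b$. The sign $w=\theta_1$ gives $F_1=\theta_1$.

For $Q=2$, take $f=f_2$, $D=h$, $x_{rs}=b(-1)^{s_i}$ and $y_{rs}=(-1)^{s_i}$. Choose the signs $w_{rs}=\prod_j\theta_j^{r_j}$ on both registers. Equation (\ref{shift}), with $u$ the $i$th unit vector, gives $F_i=\theta_i$. There are $2\cdot4^h$ active qubits, so we can take $D\geqslant c\log N$.

For $Q\geqslant3$, take $f=f_3$ and $D=2^h$, with $i\in\F_2^h$, $x=b\chi_i$, $y=\chi_i$ and $z_s=1$ for all $s$. The signs $\theta_s$ on the third register, with no flips elsewhere, give $F_i=\theta_i$. There are $3D$ active qubits, so we can take $D\geqslant cN$.

In each case $f$ is linear and homogeneous in the first register, so (\ref{embed}) implies (\ref{odd}) for all $U$. Equation (\ref{coins}) now gives the lower bounds in the first row of Table~\ref{tab}. For $Q=1$ the state $|\psi_\theta\rangle$ is a product of states of at most two qubits. It has depth one, which also gives the first two entries of the second row.

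\vskip 1em

For the last entry we use $f_3$ again, with all the polarisations of the first two registers equal to one. In the third register, an unknown spin $i\in\F_2^h$ has polarisation $\gamma=4\eps$ and the others have polarisation zero. Let $w,w',w''$ be the factors in (\ref{embed}) on the three registers. The energy is $-\gamma F_i(U)$, where $F_s(U)=\hat w(s)\,\hat w'(s)\,w''_s$ satisfies $\sum_s|F_s(U)|\leqslant1$. Bit flips attain the value $-\gamma$. A circuit satisfying (\ref{task}) thus has $F_i\geqslant3/4$, and it determines $i$.

Purify each spin of the third register with an auxiliary qubit, as
\begin{align}
\sqrt{\tfrac{1+\xi_s}2}\,|00\rangle+e^{\mathrm{i}\varphi_s}\sqrt{\tfrac{1-\xi_s}2}\,|11\rangle .
\end{align}
The phases $\varphi_s$ are independent, uniformly random and common to all the copies. They do not affect the energy. The whole state is pure and has depth one, with a wiring that does not depend on $i$ or on the phases. After averaging over $\varphi_s$, the $M$ copies of a pair form a mixture of fixed orthogonal Dicke states, with binomial weights of parameter $(1+\xi_s)/2$. Any measurement can therefore be simulated from $2^h$ independent binomial variables. Their relative entropy with respect to unbiased binomials is at most $M\gamma^2$. For uniformly random $i$, Fano's inequality gives $M\gamma^2\geqslant(\frac23h-1)\ln2$. Since we can take $2^h\geqslant cN$, we conclude that $M\geqslant c(\log N)/\eps^2$.

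\vskip 1em

It remains to justify the dependence on $t$ stated in Section~\ref{lower}. With $n$ active qubits, $|\psi_\theta\rangle$ can be prepared using $O(Dn)$ further auxiliary qubits. Record $(i,b)$ as the position of a single excitation among $2D$ qubits, and create its amplitudes with a binary tree of two--qubit rotations. Make $n$ copies of each record qubit with a tree of CNOT gates. Then set each active qubit to the parity of the appropriate copies with another tree. The extra qubits become part of the record, and the Bell pairs are prepared in parallel. The total depth is $2\log_2D+\log_2n+O(1)$. Depth $t$ therefore allows $D$ of order $t$ when $n=2\cdot4^D$, and $D$ of order $2^{t/3}$ when $n=3D$.

\subsection{Variable wiring}\label{appwiring}

We use the matching vectors of Grolmusz~\cite{Grol}, in the form given in~\cite{Efr,DG}. For every large $h$ there are
\begin{align}
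D\geqslant\exp\big(c\,(\log h)^2/\log\log h\big)\label{mv}
\end{align}
pairs $u_i,v_i\in\mathbb Z_6^{h-1}$ with $u_i\cdot v_i=0$, and $u_i\cdot v_j\in\{1,3,4\}$ for $i\neq j$. Replace $u_i$ by $(1,-u_i)$ and $v_i$ by $(1,v_i)$. The new vectors lie in $\mathbb Z_6^h$ and satisfy $u_i\cdot v_i=1$, while for $i\neq j$ the product $u_i\cdot v_j$ is divisible by 2 or by 3. We reduce the vectors modulo 2 or 3 as the context requires.

The following is a simplified form of the scheme of~\cite{DG}; compare~\cite{LVW,ABL}. For $\theta\in\{\pm1\}^D$, $r\in\F_2^h$ and $\lambda\in\F_3^h$, define
\begin{align}
\lambda_\theta(r)=\sum_j\theta_j(-1)^{r\cdot v_j}v_j\in\F_3^h,\qquad K_i(r,\lambda)=-(-1)^{r\cdot v_i}\,u_i\cdot\lambda\in\F_3.
\end{align}
Since $u_i\cdot v_i$ is odd, we have, modulo 3,
\begin{align}
K_i\big(r,\lambda_\theta(r)\big)+K_i\big(r+u_i,\lambda_\theta(r+u_i)\big)=\sum_j\theta_j(-1)^{r\cdot(v_i+v_j)}\big((-1)^{u_i\cdot v_j}-1\big)\,u_i\cdot v_j=\theta_i.\label{retrieve}
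\end{align}
In the last step, every term with $j\neq i$ vanishes, and the term $j=i$ equals $-2\theta_i=\theta_i$.

Take two registers of qubits, called centres, each indexed by $(r,s)\in\F_2^h\times\F_2^h$. Attach to each centre its own $3^h$ leaves, indexed by $\lambda\in\F_3^h$. The coupling graph consists of these stars and of isolated auxiliary qubits. On the centres, define
\begin{align}
O=-f_2(\sigma_x,\sigma_y)-f_2(\sigma_y,\sigma_x),
\end{align}
where the two arguments refer to the two registers. Each summand is diagonal in a product basis and has norm at most one, so $\Vert O\Vert_\infty\leqslant2$. Call $\langle\sigma_x+\mathrm i\sigma_y\rangle$ the complex polarisation of a qubit. A product state of the centres with complex polarisations $x$ and $y$ has energy $-\mathrm{Im}f_2(x,y)$, which lies in $[-1,1]$.

Let $\omega=e^{2\pi\mathrm i/3}$. In the product state $\rho_{ib}$, the centres are maximally mixed. The leaf $\lambda$ of the centre $(r,s)$ is in the pure equatorial state with complex polarisation
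\begin{align}
(-1)^{u_i\cdot s}\,\omega^{K_i(r,\lambda)},
\end{align}
multiplied by $b$ in the first register. Under any allowed layer, a centre interacts with at most one leaf. Because the centre starts maximally mixed, its final Bloch vector is a homogeneous linear function of the Bloch vector of that leaf, or zero if there is no interaction. The centres remain in a product state, and changing $b$ reverses all their Bloch vectors in the first register. This proves (\ref{odd}).

Given $\theta$, swap each centre $(r,s)$, in both registers, with its leaf $\lambda_\theta(r)$. By (\ref{shift}) and (\ref{retrieve}), this layer has
\begin{align}
F_i(U)=\mathrm{Im}\,\omega^{\theta_i}=\frac{\sqrt3}2\,\theta_i\qquad\text{for every }i.
\end{align}
The bound (\ref{coins}) therefore applies to $O$. Accuracy $\eps\leqslant1/8$ for the normalised observable $O/2$ is accuracy $2\eps$ for $O$, so it requires at least $cD/\eps^2$ copies. The $u_i$ are distinct, so $D\leqslant6^h$, and the construction uses at most $C\,12^h$ qubits, including records and purifications. We may thus take $h\geqslant c\log N$, and (\ref{mv}) gives (\ref{pir}).

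\end{document}
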